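# Sharp Thresholds for Distribution Estimation in KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any estimator of a distribution on $k$ symbols can be converted into one that attains its expected KL loss with high probability. If the original uses $n$ samples, the new one uses $(1+\eta)n$. At every distribution, with probability $1-\delta$, its loss exceeds the expected loss of the original by at most $O(\log k\log(1/\delta)/(\eta^2n))$. The expected loss can even be replaced by a level that the original reaches only with probability $\delta$. Consequently, learning in KL divergence has a sharp threshold for every class of distributions whose effective dimension is large compared with $\log k$. The results extend to general spaces, for classes with an integrable envelope. Matching lower bounds show that the deviation term and the width of the threshold are optimal up to constants.

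## 1 Introduction

Most guarantees for learning a distribution in Kullback–Leibler (KL) divergence concern the expected loss. Guarantees with a small failure probability have been obtained one model at a time, and usually lose constant factors. We ask whether this is necessary: *how much does high confidence cost, for an arbitrary estimator and an arbitrary model?*

Write $\Delta_k$ for the set of distributions on $[k]$, $k\ge2$, and $\mathrm{KL}(p\|q)=\sum_ip_i\log(p_i/q_i)$. An $n$-sample estimator $\hat p$ maps $n$ independent samples from $p$ to a distribution. It may be randomized, and its output need not lie in the model. The letters $c,C$ denote positive absolute constants.

**Expected loss and concentration bounds.** The Laplace estimator $\hat p^1$, which adds one to each count, satisfies [15]
$$\mathbb E[\mathrm{KL}(p\|\hat p^1)]\le\frac{k-1}{n+1}.\tag{1}$$
After tail bounds by Bhattacharyya et al. [1] and Han, Jana and Wu [7], Canonne, Sun and Suresh [4] obtained one whose leading term is the true expectation. For $n\ge k$, with probability $1-\delta$,
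$$\mathrm{KL}(p\|\hat p^1)\le\mathbb E[\mathrm{KL}(p\|\hat p^1)]+O\Big(\frac{\sqrt k}{n}\log^{5/2}\frac k\delta\Big).\tag{2}$$
Later work [9, 14, 8] studied rates up to constants. Mourtada [14] showed that the minimax rate over $\Delta_k$ is $(k+\log k\log(1/\delta))/n$, and Compton et al. [5] settled finite dictionaries and their convex hulls.

Each of these results concerns a particular estimator or family of models. The classical general method, boosting the confidence by independent repetitions [17], multiplies the sample size by $\log(1/\delta)$. Our main result is a bound of the form (2) starting from any estimator.

**Theorem 1 (Main theorem, informal; see Theorem 2).** *Let $1\le m\le n$ and $\delta\le1/2$. For every $n$-sample estimator $\hat p$ there is an $(n+2m)$-sample estimator $\tilde p$ such that, for every $p\in\Delta_k$, with probability at least $1-\delta$,*
$$\mathrm{KL}(p\|\tilde p)\le\mathbb E[\mathrm{KL}(p\|\hat p)]+C\,\frac{n}{m^2}\log k\,\log\frac1\delta .$$
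*The expectation may be replaced by any $\varepsilon$ such that $\Pr(\mathrm{KL}(p\|\hat p)\le\varepsilon)\ge\delta$.*

The bound holds at each $p$ separately. It therefore preserves exact constants, adaptivity, and instance-specific guarantees such as those of [16].

**Sharp thresholds.** For a class $\mathcal P$, let $n_{\mathcal P}(\varepsilon,\delta)$ be the least $n\ge1$ for which some $n$-sample estimator has $\Pr(\mathrm{KL}(p\|\hat p)>\varepsilon)\le\delta$ for all $p\in\mathcal P$. The product $n\varepsilon$ serves as an effective dimension. When it is large, succeeding almost always is hardly more expensive than succeeding rarely.

**Corollary 1.** *Let $\mathcal P\subseteq\Delta_k$ be arbitrary, let $\delta\le1/2$, and suppose $n_{\mathcal P}(\varepsilon,1-\delta)\le n$. If $w=\big(\frac{\log k\log(1/\delta)}{n\varepsilon}\big)^{1/3}\le1$, then*
$$n_{\mathcal P}\big((1+w)\varepsilon,\delta\big)\le(1+Cw)\,n .$$

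This parallels the threshold phenomenon for the decoding error of codes [18], but requires no structure of $\mathcal P$.

The method also applies on any probability space $(\mathcal X,u)$, to distributions with $p\le\kappa u$ for some $\kappa\ge2$. This covers every class of densities with an integrable envelope: take $u$ to be the normalized envelope. Let $R(n)$ be the minimax expected loss over $\mathcal P$, and let $Q(n,\delta)=\inf\{\varepsilon:n_{\mathcal P}(\varepsilon,\delta)\le n\}$ be the minimax quantile (see [12]).

**Corollary 2.** *Suppose $p\le\kappa u$ for all $p\in\mathcal P$. For $1\le m<n/2$, $\delta\le1/2$ and $\tau=Cn\log(\kappa n)\log(1/\delta)/m^2$,*
$$R(n+2m)-\tau\le Q(n,1-\delta)\le Q(n,\delta)\le R(n-2m)+\tau .\tag{3}$$
*If moreover $nR(n)/\log n\to\infty$, then for every fixed $\delta\in(0,1)$:*

1. *For each $\zeta>0$, the set $\{n:|Q(n,\delta)/R(n)-1|>\zeta\}$ has logarithmic density zero.*
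2. *If $R(n')/R(n)\to1$ whenever $n'/n\to1$, then $Q(n,\delta)/R(n)\to1$.*

The left side of (3) is a strong converse: a minimax lower bound in expectation holds with probability close to one, up to the shift and error shown.

In Section 4 we use Reed–Solomon codes to show that the deviation term of Theorem 1 is optimal for large alphabets, logarithms included. We also show that the exponent $1/3$ in Corollary 1 is optimal. In effective dimension $K$, the universal scale of deviations is thus $K^{2/3}/n$, in contrast with the $\sqrt k/n$ of (2).

**Remark 1.** Theorem 1 modifies the estimator, as any result of this generality must. For the Laplace estimator and moderate $\delta$, (2) remains sharper. We do not claim that $\tilde p$ is efficiently computable.

We end the introduction with a consequence for parametric models.

**Corollary 3.** *Suppose that, for every $n$, some estimator has expected loss at most $D/n$ on $\mathcal P\subseteq\Delta_k$, where $D\ge1$. For $\varepsilon\le1$, $\delta\le1/2$ and $t=\log k\log(1/\delta)$,*
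$$n_{\mathcal P}(\varepsilon,\delta)\le\frac{D+CD^{2/3}t^{1/3}+Ct}{\varepsilon}.$$
*For Bayesian networks on a known graph with $d$ nodes and $k$ symbols per node, this holds with $D$ the number of free parameters and $t=d\log k\log(1/\delta)$.*

With (1), this recovers the minimax upper bound of [14]. For trees it gives
$$n=O\Big(\frac{dk^2}{\varepsilon}+\frac{d\log k}{\varepsilon}\log\frac1\delta\Big).$$
The corresponding second term in [4] is $dk^{3/2}\log^{5/2}(dk/\delta)/\varepsilon$, and applying [14] to each edge gives $d\log k\log(d/\delta)/\varepsilon$. Ours is necessary for every tree when $k\ge3$ (Remark 2).

## 2 Analysis sketch

Fix $n,m\ge1$ and put $N=n+m$, $\eta=m/N$ and $\rho=1-\eta$. We treat two settings together.

- **(A)** $\mathcal X=[k]$, $u$ is uniform, every $p\in\Delta_k$ is admissible, and $L=\log(2k)$.
- **(B)** $(\mathcal X,u)$ is any probability space, $p$ is admissible if $p\le\kappa u$, and $L=\log(2\kappa N)$. Estimators output densities with respect to $u$.

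The usual way to gain confidence is to run $\hat p$ on disjoint batches and combine the outputs using fresh data. With $N$ samples we can afford only heavily overlapping batches, as in bagging [3]. We would like to show that, with high probability, the fraction of good batches is not too small. An exponentially small fraction suffices, since aggregation pays only for its logarithm.

For subsampling alone this is false. Suppose $\hat p$ works only after seeing a certain symbol of probability $1/N$. With constant probability, no subsample contains that symbol.

Reverse hypercontractivity [2, 13] gives a statement of the desired kind if the discarded points are redrawn from $p$, but $p$ is unknown. Liu, van Handel and Verdú [11], whose use of this tool for strong converses inspired ours, redraw from a dominating measure instead. That costs a factor exponential in the number of discarded points, which is too much here.

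We show that adding *one artificial point on average* is enough. Let $S\subseteq[N]$ contain each index independently with probability $\rho$. Independently, let $Z=(Z_1,\dots,Z_J)$, where $\Pr(J=j)=2^{-j-1}$ for $j\ge0$ and the $Z_i$ are independent draws from $u$. For a function $f$ on finite sequences and $x\in\mathcal X^N$, define
$$Tf(x)=\mathbb E_{S,Z}[f(x_S,Z)].$$
The operator $T$ does not depend on $p$.

**Lemma 1 (Reverse hypercontractivity for subsampling).** *Let $f\ge0$ be bounded and invariant under reordering of its input. Let $p$ be admissible, $X\sim p^N$ and $s=\eta/(3L)$. Then*
$$\mathbb E\big[(Tf(X))^{-s}\big]\le\frac{2^s}{\mathbb E[f(X_S)^s]} .$$

The estimator $\tilde p$ has three steps.

1. Given the first $N$ samples $X$, take the law of $\hat p(X_S,Z)$ as a prior on candidates.
2. Modify the candidates so that their ratios are bounded (Lemma 3).
3. Aggregate them using the last $m$ samples.

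The last step uses the following lemma. Up to constants, it is due to van der Hoeven, Zhivotovskiy and Cesa-Bianchi [9, Theorem 1 and Proposition 1].

**Lemma 2.** *Let $B\ge4$. Let $W$ be a probability measure on a set of positive densities such that $q\le Bq'$ for any two members $q,q'$. There is an $m$-sample estimator $\tilde p$, depending only on $W$, with the following property. If the divergences $\mathrm{KL}(p\|q)$ are finite, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{KL}(p\|\tilde p)\le-\frac2m\log\int e^{-\frac m2\mathrm{KL}(p\|q)}\,dW(q)+\frac{12\log B}{m}\log\frac1\delta .$$

Lemmas 1 and 2 are proved in Appendices A and B, from a single scalar inequality.

## 3 Analysis

Fix an admissible $p$ and write $\ell(q)=\mathrm{KL}(p\|q)$. We begin with the second step. Localizing and smoothing before aggregation is also used in [5]. Here we localize by information projection, which keeps the coefficient of the loss equal to one.

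**Lemma 3.** *Let $\delta\in(0,1)$. From $X\sim p^N$ one can construct a map $q\mapsto q^\circ$ such that $\ell(q^\circ)<\infty$ and $0<q_1^\circ\le e^{3L}q_2^\circ$ for all $q,q_1,q_2$. With probability at least $1-\delta/3$, it satisfies*
$$\ell(q^\circ)\le\ell(q)+\frac{L+\log(3/\delta)}N\qquad\text{for all }q.\tag{4}$$
*In setting (B), the map depends on neither $X$ nor $\delta$.*

*Proof.* We first choose $\gamma>0$ and a convex set $\mathcal C$ that is closed in total variation.

In (A), let $\bar p$ be the empirical distribution of $X$, let $\gamma=\log(6k/\delta)/N$, and let
$$\mathcal C=\big\{r\in\Delta_k:\ |\sqrt{r_i}-\sqrt{\bar p_i}|\le\sqrt\gamma\ \text{ for all }i\big\}.$$
The divergence between Bernoulli laws of means $a,b$ is at least $(\sqrt a-\sqrt b)^2$. Chernoff's bound therefore gives $\Pr(p\notin\mathcal C)\le2ke^{-N\gamma}=\delta/3$.

In (B), let $\gamma=1/N$ and let $\mathcal C$ be the set of admissible distributions.

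We use Csiszár's theorem [6, Theorems 2.1 and 2.2]: if $\mathrm{KL}(r\|q)<\infty$ for some $r$ in such a set $\mathcal C$, then $\mathrm{KL}(\cdot\|q)$ has a unique minimizer $q^*\in\mathcal C$, and
$$\mathrm{KL}(r\|q)\ge\mathrm{KL}(r\|q^*)+\mathrm{KL}(q^*\|q)\qquad\text{for all }r\in\mathcal C.$$
If no such $r$ exists, let $q^*=\bar p$ in (A) and $q^*=u$ in (B). Define $q^\circ=(q^*+\gamma u)/(1+\gamma)$. When $p\in\mathcal C$, we have $\ell(q^\circ)\le\ell(q^*)+\gamma\le\ell(q)+\gamma$, which gives (4).

In (A), any $r,r'\in\mathcal C$ satisfy $r_i\le2r'_i+8\gamma$, so $q_1^\circ/q_2^\circ\le8k+1$. In (B), $q_1^\circ/q_2^\circ\le\kappa N+1$. Both bounds are at most $e^{3L}$. ∎

To treat means and quantiles together, define
$$r_\lambda(p)=-\frac1\lambda\log\mathbb E\big[e^{-\lambda\,\mathrm{KL}(p\|\hat p)}\big].$$
Jensen's and Markov's inequalities give, for every $\varepsilon$,
$$r_\lambda(p)\le\mathbb E[\ell(\hat p)],\qquad r_\lambda(p)\le\varepsilon+\frac1\lambda\log\frac1{\Pr(\ell(\hat p)\le\varepsilon)}.\tag{5}$$
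Theorem 1 follows from (5) and the next result.

**Theorem 2.** *In either setting, let $\lambda=m^2/(6NL)$ and $\delta\in(0,1)$. For every $n$-sample estimator $\hat p$ there is an $(n+2m)$-sample estimator $\tilde p$ such that, for every admissible $p$, with probability at least $1-\delta$,*
$$\mathrm{KL}(p\|\tilde p)\le r_\lambda(p)+\frac8\lambda\log\frac9\delta=r_\lambda(p)+\frac{48(n+m)L}{m^2}\log\frac9\delta .$$
*In setting (B), $\tilde p$ does not depend on $\delta$.*

*Proof.* Extend $\hat p$ to sequences $y$ of any length. If $y$ has at least $n$ entries, draw $n$ of them in uniformly random order, without replacement, and apply $\hat p$. Otherwise return $u$.

Let $X$ be the first $N$ samples, and let $W$ be the conditional law of $\hat p(X_S,Z)^\circ$ given $X$. Let $\tilde p$ be the estimator of Lemma 2 for $W$, run on the last $m$ samples.

For the analysis, put
$$f(y)=\mathbb E\big[e^{-\frac m2\ell(\hat p(y))}\big],$$
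where the expectation is over the randomness of the extended estimator. This function takes values in $[0,1]$ and is invariant under reordering. Note that $\lambda=sm/2$ and $s<1/4$. By Jensen's inequality, $f(y)^s\ge\mathbb E[e^{-\lambda\ell(\hat p(y))}]$.

The size $|S|$ is binomial with mean $n$. An integer mean of a binomial law is a median [10], so $\Pr(|S|\ge n)\ge1/2$. Given this event, the $n$ points drawn from $X_S$ have law $p^n$. Hence $\mathbb E[f(X_S)^s]\ge\frac12e^{-\lambda r_\lambda(p)}$, and Lemma 1 gives
$$\mathbb E\big[(Tf(X))^{-s}\big]\le2^{1+s}e^{\lambda r_\lambda(p)}\le3e^{\lambda r_\lambda(p)} .$$
By Markov's inequality, with probability at least $1-\delta/3$,
$$-\frac2m\log Tf(X)=\frac1\lambda\log\big[(Tf(X))^{-s}\big]\le r_\lambda(p)+\frac1\lambda\log\frac9\delta .\tag{6}$$

Apply Lemma 2 conditionally on $X$, with $B=e^{3L}$ and failure probability $\delta/3$. When its conclusion and (4) both hold,
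$$\ell(\tilde p)\le-\frac2m\log Tf(X)+\frac{L+\log(3/\delta)}N+\frac{36L}m\log\frac3\delta .$$
The last two terms sum to at most $38L\log(3/\delta)/m$. Since $1/\lambda\ge6L/m$, this is at most $7\log(9/\delta)/\lambda$. A union bound with (6) finishes the proof. ∎

Corollaries 1–3 are derived in Appendix C.

## 4 Lower bound

We now show that no conversion has a smaller deviation term. If $m^2<n\log(1/\delta)$, the bound of Theorem 2 is already met by the constant estimator $u$, so we exclude that range.

**Theorem 3.** *Let $\delta\le e^{-64}$, $\sqrt{n\log(1/\delta)}\le m\le n$, and $h=\lfloor n^2\log(1/\delta)/(64m^2)\rfloor$. Assume $k\ge Ch^4$ in setting (A), or $\kappa n\ge Ch^3$ in setting (B). Then there is an $n$-sample estimator $\hat p$ (on a suitable space, in setting (B)) such that every $(n+2m)$-sample estimator $\tilde p$ satisfies*
$$\Pr\Big(\mathrm{KL}(p\|\tilde p)\ge\mathbb E[\mathrm{KL}(p\|\hat p)]+c\,\frac{nL}{m^2}\log\frac1\delta\Big)>\delta$$
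*for some admissible $p$.*

*Proof.* Put $\alpha=h/n$. The assumptions give $h\ge1$ and
$$\frac{n\log(1/\delta)}{128m^2}\le\alpha\le\frac1{64}.\tag{7}$$
Let $\mathbb F$ be a field of size $b$, and take the alphabet $\{*\}\cup\mathbb F^2$. For each polynomial $\varphi$ over $\mathbb F$ of degree less than $h$, let $p_\varphi$ give mass $1-\alpha$ to $*$ and mass $\alpha/b$ to each point $(x,\varphi(x))$.

In (A), let $b$ be the largest power of two with $b^2<k$. In (B), let $b$ be the largest power of two with $1+\alpha b\le\kappa$, and let $u$ be proportional to $\max_\varphi p_\varphi$. This maximum has total mass $1-\alpha+\alpha b\le\kappa$. In both cases every $p_\varphi$ is admissible. For $C$ large enough, $b\ge\max\{2^{40},4h^2\}$ and $\log b\ge cL$.

*The estimator $\hat p$.* If the sample contains $h$ points of $\mathbb F^2$ with distinct first coordinates, interpolate and return $p_\varphi$. Otherwise give mass $1-\alpha$ to $*$ and spread the rest uniformly over $\mathbb F^2$, which has loss $\alpha\log b$.

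The number of samples in $\mathbb F^2$ is binomial with integer mean $h$. The second case thus has probability at most $\frac12+\frac{h^2}{2b}\le\frac58$, so
$$\mathbb E[\mathrm{KL}(p_\varphi\|\hat p)]\le\tfrac58\,\alpha\log b.\tag{8}$$

*Too few informative samples.* Let $n'=n+2m$ and $a=2m/n$. Let $E$ be the event that at most $h-1$ of $n'$ samples fall in $\mathbb F^2$. Put $\alpha'=(h-1)/n'$. Then
$$\mathrm{KL}\big(\mathrm{Bin}(n',\alpha')\,\|\,\mathrm{Bin}(n',\alpha)\big)\le\frac{n'(\alpha-\alpha')^2}{\alpha(1-\alpha)}\le\frac{2(ah+1)^2}h\le4a^2h+4\le\frac14\log\frac1\delta+4 .$$
The law $\mathrm{Bin}(n',\alpha')$ gives probability at least $1/2$ to $\{0,\dots,h-1\}$. By data processing, the left side is at least $\frac12\log\frac1{\Pr(E)}-\log2$. Hence $\Pr(E)\ge e^{-10}\sqrt\delta>4\delta$.

*The loss on $E$.* Draw $\varphi$ uniformly. Condition on a sample in $E$ and on the randomness of $\tilde p$. Write $\tilde p(\cdot\mid x)$ for the conditional law of the second coordinate given the first. By the chain rule,
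$$\mathrm{KL}(p_\varphi\|\tilde p)\ge\frac\alpha b\sum_{x\in\mathbb F}\log\frac1{\tilde p(\varphi(x)\mid x)} .\tag{9}$$
Fewer than $h$ values of $\varphi$ have been seen, so $\varphi(x)$ is uniform for each unseen $x$.

Call $x$ *easy* if it was seen or if $\tilde p(\varphi(x)\mid x)>b^{-7/8}$. The expected fraction of easy points is at most $h/b+b^{-1/8}\le1/16$. With conditional probability at least $1/2$, this fraction is at most $1/8$. The right side of (9) is then at least $\frac{49}{64}\alpha\log b$.

By averaging, some $\varphi$ has loss at least $\frac{49}{64}\alpha\log b$ with probability greater than $2\delta$. This exceeds the bound (8) by more than $\frac18\alpha\log b$, and (7) completes the proof. ∎

Adding a part that cannot be learned shows that Corollary 1 has the right width.

**Corollary 4.** *For every $\delta\le e^{-64}$ and rational $w\in(0,1]$, there are $k,n,\varepsilon$ and $\mathcal P\subseteq\Delta_k$ with $w\asymp\big(\frac{\log k\log(1/\delta)}{n\varepsilon}\big)^{1/3}$ such that*
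$$n_{\mathcal P}(\varepsilon,5/8)\le n\qquad\text{and}\qquad n_{\mathcal P}\big((1+w)\varepsilon,\delta\big)>(1+2w)n .$$

*Proof.* Take $n\ge w^{-3}\log(1/\delta)$ with $m=wn$ an integer. Use the construction above with a power of two $b\ge\max\{2^{40},2n^2\}$, and add a second copy of $\mathbb F^2$, so that $k=2b^2+1$. Move mass $\beta=\alpha/(2w)\le1/128$ from $*$ to the second copy. Spread it uniformly over the graph of an arbitrary function $\psi:\mathbb F\to\mathbb F$.

Put $\varepsilon=\beta\log b$. Then $n\varepsilon=h\log b/(2w)\asymp w^{-3}\log k\log(1/\delta)$. If $\hat p$ spreads mass $\beta$ uniformly over the second copy, its loss equals $\varepsilon$ with probability at least $3/8$. This proves the first claim.

Now draw $\varphi,\psi$ uniformly, and condition as before on a sample in $E$ of size $n+2m\le3n$. The unseen values of $\psi$ are independent and uniform. So, in the second copy, $\prod_{x\text{ unseen}}b\,\tilde p(\psi(x)\mid x)$ has mean one, and is at most $4$ with probability at least $3/4$. In that case the second copy adds to the right side of (9) at least
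$$\frac\beta b\big((b-3n)\log b-\log4\big)\ge\varepsilon-\frac{\alpha\log b}{64}.$$
With probability at least $\Pr(E)/4>\delta$, the loss is therefore at least $\varepsilon+\frac34\alpha\log b>(1+w)\varepsilon$. Averaging over $\varphi,\psi$ proves the second claim. ∎

**Remark 2.** The argument of [14, Lemma 1] shows that our confidence term for trees is necessary. Let $k\ge3$, $d\ge2$, $\delta<1/8$, $n\ge\log(1/\delta)$ and $\alpha=\log(1/\delta)/(3n)$. Give mass $1-\alpha$ to $(k,\dots,k)$ and mass $\alpha$ to a uniformly chosen $z\in[k-1]^d$. This law is Markov on every tree, since any one coordinate determines the others.

With probability at least $\delta^{2/3}>2\delta$, the point $z$ is not observed. Given this, with probability at least $1/2$ the estimate gives $z$ at most a fraction $2(k-1)^{-d}$ of its mass on $[k-1]^d$. The loss is then at least $\alpha(d\log(k-1)-\log2)\ge c\,d\log k\log(1/\delta)/n$.

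## 5 Conclusion

Every estimator in KL divergence has a version that uses slightly more data and attains its expected loss, or even a low quantile of its loss, with high probability. For large alphabets, we determined the optimal trade-off between the extra samples and the deviation term. This gives a sharp threshold and a strong converse for arbitrary classes with an integrable envelope and large effective dimension. We leave open which classes have deviations on the smaller scale $\sqrt K/n$, and for which estimators the conversion can be made efficient.

## References

[1] A. Bhattacharyya, S. Gayen, E. Price, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.

[2] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.

[3] L. Breiman. Bagging predictors. *Machine Learning* 24, 1996.

[4] C. L. Canonne, Z. Sun, A. T. Suresh. Concentration bounds for discrete distribution estimation in KL divergence. arXiv:2302.06869.

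[5] S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.

[7] Y. Han, S. Jana, Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *NeurIPS*, 2021.

[8] D. van der Hoeven, J. Olkhovskaia, T. van Erven. Nearly minimax discrete distribution estimation in Kullback–Leibler divergence with high probability. arXiv:2507.17316.

[9] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588.

[10] R. Kaas, J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34, 1980.

[11] J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. arXiv:1812.10129.

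[12] T. Ma, K. A. Verchand, R. J. Samworth. High-probability minimax lower bounds. Preprint, 2024.

[13] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 2013.

[14] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787.

[15] J. Mourtada, S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR* 23, 2022.

[16] A. Orlitsky, A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. *NeurIPS*, 2015.

[17] R. E. Schapire. The strength of weak learnability. *Machine Learning* 5, 1990.

[18] J.-P. Tillich, G. Zémor. Discrete isoperimetric inequalities and the probability of a decoding error. *Combin. Probab. Comput.* 9, 2000.

## A Proof of Lemma 1

**Lemma 4.** *Let $\eta\in(0,1)$, $\rho=1-\eta$, $L\ge\log4$, $\theta=e^{-L}$ and $s=\eta/(3L)$. For all $v\ge0$,*
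$$(\rho v+\eta)^{-s}+\rho v^s\le1+\rho+s\eta(\theta v-1)_+ .$$

*Proof.* Let $g(v)=(\rho v+\eta)^{-s}+\rho v^s-1-\rho$, so that $g(1)=0$. For $v=e^t$ we have $g'(v)=s\rho v^{s-1}(1-e^{-\chi(t)})$, where
$$\chi(t)=(1+s)\log(\rho e^t+\eta)-(1-s)t=2st+(1+s)\log\big(1-\eta(1-e^{-t})\big).$$
The function $\chi$ is convex, $\chi(0)=0$, and $\chi(L)\le\frac23\eta-\frac34\eta<0$. Hence $\chi\ge0$ on $(-\infty,0]$ and $\chi\le0$ on $[0,L]$. So $g$ increases on $[0,1]$ and decreases on $[1,1/\theta]$, and $g\le0$ on both intervals.

For $t\ge L$ we have $1-e^{-\chi(t)}\le\chi(t)\le2st$, so $g'(v)\le2s^2te^{-(1-s)t}$. This bound decreases on $[L,\infty)$, because $(1-s)L\ge\log4-\frac13>1$. Therefore
$$g'(v)\le2s^2L\theta e^{sL}=\tfrac23e^{\eta/3}s\eta\theta\le s\eta\theta .$$
Integrating from $1/\theta$ completes the proof. ∎

We now prove Lemma 1, with $\theta=e^{-L}$. By adding a constant to $f$ and letting it decrease to zero, we may assume that $f$ is bounded away from zero. All functions below lie between two positive constants.

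**One coordinate.** Add a symbol $\bot$ for a discarded point. Let $\mathcal Y=\mathcal X\cup\{\bot\}$, and let $p'$ be the law on $\mathcal Y$ that equals $\rho p$ on $\mathcal X$ and gives mass $\eta$ to $\bot$. For a function $F$ on $\mathcal Y$ and $x\in\mathcal X$, define
$$MF(x)=\rho F(x)+\eta\,\mathbb E_{Y\sim p}\max\{F(\bot),\theta F(Y)\}.$$
Write $\|G\|_{r,\mu}=(\int G^r\,d\mu)^{1/r}$. We claim that
$$\|MF\|_{-s,p}\ge\|F\|_{s,p'} .\tag{10}$$

By homogeneity, assume $\mathbb E\max\{F(\bot),\theta F(Y)\}=1$. Then $MF=\rho F+\eta$ and $F(\bot)\le1$. Moreover,
$$1-F(\bot)=\mathbb E_p(\theta F-F(\bot))_+\ge\mathbb E_p(\theta F-1)_+ .$$
By concavity, $F(\bot)^s\le1-s\,\mathbb E_p(\theta F-1)_+$. Lemma 4 now gives
$$\mathbb E_p(MF)^{-s}+\mathbb E_{p'}F^s\le\mathbb E_p\big[(\rho F+\eta)^{-s}+\rho F^s-s\eta(\theta F-1)_+\big]+\eta\le2 .$$
The product of the two terms on the left is thus at most $1$, which is (10).

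**Tensorization.** For $F$ on $\mathcal Y^N$, let $M_i$ apply $M$ in coordinate $i$. We show by induction on the number of coordinates, with $\eta,\theta,s$ fixed, that
$$\|M_1\cdots M_NF\|_{-s,p^N}\ge\|F\|_{s,(p')^N}.\tag{11}$$
Let $G=M_2\cdots M_NF$ and $H(y)=\|G(y,\cdot)\|_{-s,p^{N-1}}$ for $y\in\mathcal Y$. The induction hypothesis gives $H(y)\ge\|F(y,\cdot)\|_{s,(p')^{N-1}}$.

The functional $\|\cdot\|_{-s}$ is monotone and homogeneous. By the reverse Minkowski inequality, it is also superadditive over sums and integrals. So for each $x_1\in\mathcal X$,
$$\|M_1G(x_1,\cdot)\|_{-s,p^{N-1}}\ge\rho H(x_1)+\eta\,\mathbb E_Y\max\{H(\bot),\theta H(Y)\}=MH(x_1).$$
Taking $\|\cdot\|_{-s,p}$ in $x_1$ and applying (10) to $H$ proves (11).

**Removing the dependence on $p$.** Let $F(y)$ be $f$ applied to the entries of $y$ other than $\bot$. Then $\|F\|_{s,(p')^N}^s=\mathbb E[f(X_S)^s]$. Let $Y\sim p^N$ be independent of $S$. A maximum of expectations is at most the expectation of the maximum. Using this in each coordinate gives
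$$M_1\cdots M_NF(x)\le\mathbb E_{S,Y}\max_{I\subseteq[N]\setminus S}\theta^{|I|}f(x_S,Y_I).\tag{12}$$

In (A), $\theta=1/(2k)$. Bounding the maximum by a sum over all sequences of symbols shows that (12) is at most
$$\mathbb E_S\sum_{j\ge0}(2k)^{-j}\sum_{z\in[k]^j}f(x_S,z)=2\,Tf(x).$$

In (B), $\theta=1/(2\kappa N)$. We bound the maximum by the sum over $I$. There are at most $N^j$ sets of size $j$, and $p^j\le\kappa^ju^j$. So (12) is at most
$$\mathbb E_S\sum_{j\ge0}2^{-j}\int f(x_S,z)\,du^j(z)=2\,Tf(x).$$

In both settings, (11) yields $\|2Tf\|_{-s,p^N}\ge\|F\|_{s,(p')^N}$, which is the lemma. ∎

## B Proof of Lemma 2

Let $X_1,\dots,X_m$ be the samples, and write $\ell(q)=\mathrm{KL}(p\|q)$. Starting from $W_1=W$, define
$$q_t=\int q\,dW_t(q),\qquad\xi_t(q)=\log\frac{q(X_t)+q_t(X_t)}{2q_t(X_t)},\qquad dW_{t+1}=e^{\xi_t}\,dW_t .$$
Each $W_t$ is a probability measure. The estimator is $\tilde p=\frac1m\sum_{t=1}^mq_t$.

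Put $a=1/(6\log B)$. Lemma 4 with $\eta=1/2$ and $L=\log B$ gives, for $0<v\le B$,
$$\Big(\frac{1+v}2\Big)^{-a}\le\frac32-\frac{v^a}2\le1-\frac a2\log v .$$
Take $v=q(X_t)/q_t(X_t)\in[1/B,B]$. Given the past, $\log v$ has mean $\ell(q_t)-\ell(q)$. Hence
$$\mathbb E\big[e^{-a\xi_t(q)}\mid X_1,\dots,X_{t-1}\big]\le e^{-\frac a2(\ell(q_t)-\ell(q))}.$$
It follows that $\mathbb E\,e^{aA(q)}\le1$ for each $q$, where
$$A(q)=\sum_{t=1}^m\Big(\frac{\ell(q_t)-\ell(q)}2-\xi_t(q)\Big).$$

Let $V$ be the probability measure with $dV\propto e^{-m\ell/2}\,dW$. It does not depend on the samples. By Jensen's and Markov's inequalities, $\int A\,dV\le\frac1a\log\frac1\delta$ with probability at least $1-\delta$. Also,
$$\int\sum_{t=1}^m\xi_t\,dV=\mathrm{KL}(V\|W)-\mathrm{KL}(V\|W_{m+1})\le\mathrm{KL}(V\|W).$$
On the same event, convexity of $\ell$ gives
$$\ell(\tilde p)\le\int\ell\,dV+\frac2m\mathrm{KL}(V\|W)+\frac2{am}\log\frac1\delta .$$
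By the choice of $V$, the first two terms sum to $-\frac2m\log\int e^{-m\ell/2}\,dW$. ∎

## C Proofs of Corollaries 1–3

In setting (A), suppose that an $n$-sample estimator, at each $p\in\mathcal P$, has loss at most $\varepsilon_0$ either in expectation or with probability at least $\delta$. By Theorem 2 and (5), with probability at least $1-\delta$,
$$\ell(\tilde p)\le\varepsilon_0+\frac{54(n+m)}{m^2}\log(2k)\log\frac9\delta .$$
Given $\varepsilon_1>0$, put $a=54\log(2k)\log(9/\delta)/\varepsilon_1$ and $m=\lceil\sqrt{na}+a\rceil$. Then $m^2\ge(n+m)a$, so
$$n_{\mathcal P}(\varepsilon_0+\varepsilon_1,\delta)\le n+2\lceil\sqrt{na}+a\rceil.\tag{13}$$

**Corollary 1.** If $\varepsilon\ge\log k$, the uniform distribution is accurate enough. Otherwise apply (13) with $\varepsilon_0=\varepsilon$ and $\varepsilon_1=w\varepsilon$, for which $1\le a\le Cw^2n$. ∎

**Corollary 2.** For the last inequality of (3), apply Theorem 2 in setting (B) to a nearly minimax estimator on $n-2m$ samples. The middle inequality is immediate.

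For the first, let $\varepsilon>Q(n,1-\delta)$. Some $n$-sample estimator has loss at most $\varepsilon$ with probability at least $\delta$ throughout $\mathcal P$. By (5), $r_\lambda(p)\le\varepsilon+\log(1/\delta)/\lambda$. In setting (B), a single $\tilde p$ satisfies Theorem 2 at all confidence levels. Integrating its tail gives $\mathbb E[\ell(\tilde p)]\le r_\lambda(p)+8(1+\log9)/\lambda$, which proves (3).

For part 2, choose $m=o(n)$ with $m/n\to0$ slowly enough that $\tau=o(R(n))$.

For part 1, fix $\nu\in(0,1/4]$ and take $m=\lfloor\nu n\rfloor$, so that $\tau=o(R(n))$. Let $d_j=\log(R(j)/R(j+1))\ge0$. Exchanging the order of summation,
$$\sum_{1/\nu\le n\le n_1}\frac1n\log\frac{R(n-2m)}{R(n+2m)}\le C\nu\sum_{j<2n_1}d_j=C\nu\log\frac{R(1)}{R(2n_1)}\le C\nu\,(\log n_1+O(1)).$$
Thus the set of $n$ with $R(n-2m)/R(n+2m)>1+\zeta/2$ has upper logarithmic density at most $C\nu/\log(1+\zeta/2)$. For all other large $n$, (3) gives $|Q(n,\delta)/R(n)-1|\le\zeta$. Let $\nu\to0$. ∎

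**Corollary 3.** Put $w=\min\{1,(t/D)^{1/3}\}$. Apply (13) with $n=\lceil(1+w)D/\varepsilon\rceil$, $\varepsilon_0=\varepsilon/(1+w)$ and $\varepsilon_1=w\varepsilon/2$, so that $\varepsilon_0+\varepsilon_1\le\varepsilon$. The number of samples is at most
$$\frac{D+C\big(wD+\sqrt{Dt/w}+t/w\big)}\varepsilon,$$
which gives the stated bound.

For a Bayesian network, apply the Laplace estimator to each row of each conditional probability table. The loss is the sum of the row losses, each weighted by the probability $\pi$ of its parent configuration. That configuration is observed $N_\pi\sim\mathrm{Bin}(n,\pi)$ times. By (1), the row contributes at most
$$(k-1)\,\mathbb E\Big[\frac\pi{N_\pi+1}\Big]\le\frac{k-1}{n+1}$$
in expectation. Summing over rows gives at most $D/n$. The joint alphabet has $k^d$ symbols, so $t=d\log k\log(1/\delta)$. ∎
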